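# A RANDOMIZED INEXACT LEVENBERG-MARQUARDT METHOD WHOSE LIMIT POINTS ARE ALMOST SURELY SECOND-ORDER STATIONARY

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact Levenberg-Marquardt method of Wright and Holt is modified by spending part of the error allowed in each linear subproblem on a random vector. No second derivatives are computed. For $C^2$ residuals, a bounded level set and any nonstationary starting point, every limit point is almost surely a stationary point with positive semidefinite Hessian. Convergence to a zero of the residual is quadratic under a local error bound.

When second derivatives are Lipschitz continuous and the parameters are set from known bounds, an approximate second-order point is reached with high probability in $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ outer iterations. The leading term depends on the norm of the Jacobian only through logarithms.

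An example is given in which the original method converges to a strict saddle point from an open set of starting points.

## 1. Introduction

Large sparse least squares problems, such as those of seismic inversion and geodetic adjustment, are often solved by methods which use only residuals and Jacobians. When the data cannot be fitted exactly, the sum of squares may have saddle points. The Gauss-Newton matrix is always positive semidefinite, so it gives no warning of them.

Wright and Holt [16] proposed a Levenberg-Marquardt method in which the subproblem is solved approximately by LSQR [14]. They showed that its limit points are stationary (their Theorem 5), and that it converges quadratically to a zero of the residual at which the Jacobian has full rank (their Theorem 11).

The rank condition has since been replaced by a local error bound, for exact steps [17, 6] and for inexact ones [2, 7]. Global complexity bounds have also been proved [1, 11, 18]. In particular, Marumo, Okuno and Takeda [11] combine local quadratic convergence with a bound of order $L\varphi_0^3\varepsilon^{-2}$ on the number of iterations needed to reduce the gradient to $\varepsilon$. Here $\varphi_0$ is the initial residual norm and $L$ is a Lipschitz constant of the Jacobian. All of these global results concern first-order stationarity.

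Saddle points have mostly been studied for other methods. Gradient descent avoids strict saddles from almost every starting point, with a fixed step [10] or a stabilized line search [13]. Davis and Drusvyatskiy [4] prove a similar result for exact proximal linear steps with fixed parameters, and perturbed proximal methods are analysed in [3]. Jin et al. [8] give a complexity bound for perturbed gradient descent, which Zhang, Fattahi and Zhang [19] extend to a variable metric. The randomized trust-region method of [5] uses Hessian-vector products. We know of no second-order guarantee for a Levenberg-Marquardt method with truncated LSQR steps, adaptive damping and a quadratic local rate.

This paper gives such a guarantee. The steps satisfy the inexactness and acceptance conditions of [16], and each iteration needs one residual and at most one Jacobian. Two ingredients are borrowed. Damping proportional to the residual norm is used in [6, 11] and in Nesterov's method of three squares (see [18]). The comparison of two runs which differ in one perturbation is due to [8], and was used with a variable metric in [19]. The new points are a perturbation which shrinks with the gradient, and an analysis in coordinates from which the size of the Jacobian disappears.

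Section 2 describes the algorithm. In Section 3 we prove that, for $C^2$ residuals with a bounded level set, almost surely all limit points are second-order stationary (Theorem 5). This needs no error bound, and the saddles need not be isolated nor the iterates convergent. With Lipschitz second derivatives and suitable parameters, Theorem 7 obtains approximate second-order points within the first-order bound of [11], apart from logarithms and a term of lower order. Section 4 shows that quadratic convergence under an error bound is retained. Section 5 shows that the conclusion of Theorem 5 fails for the method of [16], even from a random starting point.

## 2. Outline of the algorithm

### 2.1 Statement of the problem

Let $f:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with Jacobian $J$. The objective, its gradient and its Hessian are

$$F=\tfrac12\|f\|^2,\qquad g=J^Tf,\qquad G=J^TJ+\sum_i f_i\nabla^2f_i .$$

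A stationary point is *second-order stationary* if $G\succeq0$ there, and is a *strict saddle* otherwise. Norms are 2-norms, except that $\|\cdot\|_F$ is the Frobenius norm and $\|y\|_A^2=y^TAy$. We write $J_k=J(x_k)$, $g_k=g(x_k)$ and $\varphi_k=\|f(x_k)\|$.

### 2.2 The randomized inexact Levenberg-Marquardt algorithm

0. Choose $x_0$ with $g_0\ne0$, $\mu_0>0$, $0<\bar\eta\le\frac14$ and $K_0\ge\|J_0\|_F^2+\mu_0\varphi_0$. Set $k=0$.
1. If $g_k=0$, stop. Otherwise set
$$\nu_k=\mu_k\varphi_k,\qquad A_k=J_k^TJ_k+\nu_kI,\qquad \eta_k=\min\{\bar\eta,\|g_k\|\}.$$
2. Apply LSQR, starting from zero, to the model $m_k(y)=\frac12\|f(x_k)+J_ky\|^2+\frac12\nu_k\|y\|^2$. Let $\hat y_k$ be the first iterate with
$$\|A_k\hat y_k+g_k\|\le\eta_k^2(\nu_k/K_k)^{1/2}\|g_k\|.$$
3. Draw $\xi_k$ uniformly from the unit ball, independently of the past, and set
$$\sigma_k=\eta_k\|g_k\|/K_k,\qquad y_k=\hat y_k+\sigma_k\xi_k .$$
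4. Compute
$$\rho_k=\frac{F(x_k)-F(x_k+y_k)}{F(x_k)-m_k(y_k)}.$$
If $\rho_k\ge\frac12$, accept the step: $x_{k+1}=x_k+y_k$, $\mu_{k+1}=\mu_k$. Otherwise set $x_{k+1}=x_k$, $\mu_{k+1}=2\mu_k$.
5. Let $K_{k+1}$ be the first of $K_k,2K_k,4K_k,\dots$ which is at least $\|J_{k+1}\|_F^2+\mu_{k+1}\varphi_{k+1}$. Increase $k$ and go to 1.

### 2.3 Implementation notes

The quantity $\nu_k$ is the $\lambda^2$ of [16]. The bound $K_k\ge\|A_k\|$ costs one pass through the nonzeros of $J_k$.

We assume exact arithmetic, so that LSQR is the conjugate gradient method for $A_ky=-g_k$. By the usual estimate, step 2 takes $O\big((K_k/\nu_k)^{1/2}\log(K_k/(\nu_k\eta_k))\big)$ inner iterations.

Iteration $k$ is called *regular* if $\mu_{k+1}=\mu_k$ and $K_{k+1}=K_k$. If the algorithm stops, we continue it by regular iterations with zero steps. We denote by $\mathcal F_k$ the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$.

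## 3. Convergence properties

Let $S=\{x:\|f(x)\|\le\varphi_0\}$, and let $\Omega$ be the set of points within distance $2(\varphi_0/\mu_0)^{1/2}$ of $S$. Throughout Sections 3 and 4 we assume that, on $\Omega$,

$$\|J(x)\|\le M,\qquad\|f''(x)\|\le L,\qquad\|f''(x)-f''(x')\|\le\omega(\|x-x'\|).\tag{3.1}$$

Here $f''$ is regarded as a bilinear map into $\mathbb R^m$, $L>0$, and $\omega$ is nondecreasing with $\omega(t)\to0$ as $t\to0$. Condition (3.1) holds automatically if $S$ is bounded.

We first establish the descent properties of a step. We then show that the iterates are unlikely to move slowly near a point of negative curvature, and deduce the two global theorems. Put

$$y_k^*=-A_k^{-1}g_k,\qquad s_k=\|y_k^*\|_{A_k},$$

with $s_k=0$ if $g_k=0$.

### 3.1 Descent

**LEMMA 1.** *The iterates lie in $S$, and at each iteration with $g_k\neq0$ the following hold.*

(a) $K_k^{-1/2}\|g_k\|\le s_k\le\min\{\nu_k^{-1/2}\|g_k\|,\varphi_k\}$.

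(b) $\|\hat y_k-y_k^*\|_{A_k}\le\eta_k^2s_k$, $\ \|y_k-y_k^*\|_{A_k}\le2\eta_ks_k$ *and* $\|A_ky_k+g_k\|\le2\eta_k\|g_k\|$.

(c) *Both $y=y_k$ and $y=\hat y_k$ satisfy $\|y\|_{A_k}\le\frac32s_k$ and $\|y\|^2\le\varphi_k/\mu_k$.*

(d) *An accepted step reduces $F$ by at least $s_k^2/6$. The step is accepted if $\mu_k\ge L$.*

*Consequently $\mu_k$ and $K_k$ have deterministic bounds, only finitely many iterations are irregular, and the sum of $s_k^2$ over accepted steps is at most $3\varphi_0^2$.*

PROOF. We drop the subscript $k$. Part (a) follows from $\nu I\preceq A\preceq KI$ and $JA^{-1}J^T\preceq I$. By step 2,

$$\|\hat y-y^*\|_A\le\nu^{-1/2}\|A\hat y+g\|\le\eta^2s .$$

Also $\|\sigma\xi\|_A\le\eta s$ and $\|\sigma A\xi\|\le\eta\|g\|$. This gives (b) and the first bound in (c).

For either of the two steps,

$$m(y)=F-\tfrac12s^2+\tfrac12\|y-y^*\|_A^2\le F-\tfrac38s^2 .$$

Hence $\nu\|y\|^2\le\varphi^2$, which completes (c), and an accepted step reduces $F$ by at least $3s^2/16$.

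Finally put $\alpha=\|f+Jy\|$ and $\beta=(2m(y))^{1/2}$, so that $\alpha\le\beta\le\varphi$. If $\mu\ge L$, then

$$\beta-\alpha=\frac{\nu\|y\|^2}{\alpha+\beta}\ge\frac L2\|y\|^2\ge\|f(x+y)\|-\alpha .$$

Thus $F(x+y)\le m(y)$ and $\rho\ge1$. It follows that $\mu_k\le\max\{\mu_0,2L\}$. Since $\|J_k\|_F^2\le nM^2$, $K_k$ is bounded too. □

By (b), every step meets the inexactness condition of [16] with forcing term $2\eta_k\le\frac12$.

**LEMMA 2.** *After an accepted step,*

$$\|g_{k+1}\|\le(L+\mu_k)\varphi_k\|y_k\|+\tfrac12ML\|y_k\|^2+2\eta_k\|g_k\|.$$

PROOF. Write $f(x_{k+1})=f(x_k)+J_ky_k+e$, where $\|e\|\le\frac12L\|y_k\|^2$. Then

$$g_{k+1}=(J_{k+1}-J_k)^Tf(x_{k+1})-\nu_ky_k+J_k^Te+(A_ky_k+g_k).$$

The result follows from $\varphi_{k+1}\le\varphi_k$ and Lemma 1(b). □

### 3.2 Escape from negative curvature

The next lemma allows two alternative conditions on the perturbation. The first, which follows [8], is independent of $n$. The second is a cone condition independent of $T$, and lets us work with second derivatives which are merely continuous.

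**LEMMA 3.** *Let $W$ be a symmetric $n\times n$ matrix with $\|W\|\ge1+\gamma$, where $0<\gamma\le1$. Let $d_0$ lie in the eigenspace of an eigenvalue of modulus $\|W\|$, and suppose that*

$$\|d_{i+1}-Wd_i\|\le\theta\|d_i\|+e_i\quad(0\le i<T),\qquad\theta\le\tfrac18\max\{1/T,\gamma/n\},$$

*with $e_i\ge0$. Then, with $e=\sum e_i$,*

$$\|d_0\|\le2\big[(1+\gamma/2)^{-T}\|d_T\|+e\big].$$

PROOF. Suppose first that $\theta T\le\frac18$. Put $w=\|W\|$ and $D=\max_{i\le T}w^{-i}\|d_i\|$. Expanding the recursion gives

$$w^{-i}\|d_i-W^id_0\|\le D/8+e .$$

Since $\|W^id_0\|=w^i\|d_0\|$, we obtain $D\le\frac87(\|d_0\|+e)$. Taking $i=T$ now gives $\|d_0\|\le\frac76w^{-T}\|d_T\|+\frac43e$.

Suppose instead that $\theta\le\gamma/(8n)$. At most $n-1$ moduli of eigenvalues lie in $(1+\gamma/2,1+\gamma)$. This interval therefore contains an interval $(\alpha-\Delta,\alpha+\Delta)$, with $\Delta=\gamma/(4n)$, which is free of them.

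Split $d_i=d_i^++d_i^-$ into its spectral components with moduli above and below $\alpha$, and put $V_i=\|d_i^+\|-\|d_i^-\|$. Then

$$V_{i+1}\ge\alpha V_i+(\Delta-2\theta)\|d_i\|-2e_i\ge\alpha V_i-2e_i .$$

Hence $\|d_0\|=V_0\le\alpha^{-T}\|d_T\|+2e$. □

**LEMMA 4.** *There is an absolute constant $c_0>0$ with the following property. Condition on $\mathcal F_k$, suppose that $g_k\ne0$, and write*

$$\mu=\mu_k,\quad K=K_k,\quad\hat x=x_k+\hat y_k,\quad\varphi=\|f(\hat x)\|,\quad\hat A=J(\hat x)^TJ(\hat x)+\mu\varphi I.$$

*Suppose that $\varphi\le2\varphi_0$ and that $G(\hat x)$ has an eigenvalue at most $-\varepsilon<0$. Given $r>0$ and an integer $T\ge1$, put*

$$\gamma=\frac{\varepsilon}{(L+\mu)\varphi},\qquad a=1+\frac L\mu,\qquad R=\frac r\varphi,$$

$$\zeta=\min\{\bar\eta,K^{1/2}r\},\qquad\hat\omega=\mu^{-1}\omega\big(4r(\mu\varphi)^{-1/2}\big),$$

*and assume that*

$$a^2R+a\zeta+\hat\omega\le c_0\max\{1/T,\gamma/n\},\qquad\sigma_k\|\hat A\|^{1/2}\le r.\tag{3.2}$$

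*Let $E$ be the event that iterations $k,\dots,k+T$ are regular and $\sum_{j=k+1}^{k+T}s_j\le r$. Then*

$$\mathbb P(E\mid\mathcal F_k)\le\frac{16\,r}{\sigma_k}\Big(\frac n{\mu\varphi}\Big)^{1/2}\big[(1+\gamma/2)^{-T}+\zeta^2\big].\tag{3.3}$$

PROOF. In this proof $C$ denotes absolute constants, and $c_0$ is taken small enough in terms of them.

*The unstable direction.* Let $v$ be a unit vector with $v^TG(\hat x)v\le-\varepsilon$. Since $\|\sum f_i\nabla^2f_i\|\le L\varphi$ at $\hat x$, we have

$$\varepsilon+\|J(\hat x)v\|^2\le L\varphi.\tag{3.4}$$

Thus $\varphi>0$, $\gamma<1$ and $v^T\hat Av\le(L+\mu)\varphi$. It follows that $H=\hat A^{-1/2}G(\hat x)\hat A^{-1/2}$ has an eigenvalue at most $-\gamma$, so $W=I-H$ satisfies $\|W\|\ge1+\gamma$. Let $q$ be an eigenvector of $W$ whose eigenvalue has modulus $\|W\|$.

*A change of variables.* Put $P=\varphi\hat A^{-1/2}$, so that $\|P\|^2\le\varphi/\mu$. Write $x=\hat x+Pu$ and $h(u)=f(x)/\varphi$, for $u$ in the ball $\mathcal B=\{\|u\|\le4R\}$. These points $x$ lie in $\Omega$, by Lemma 1(c) and $R\le c_0$. We have

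$$\|h(0)\|=1,\qquad\|h'(0)\|\le1,\qquad\|h''(u)\|\le a,\qquad\|h''(u)-h''(0)\|\le\hat\omega .$$

None of these bounds involves $M$. They imply that $\|h'\|\le2$ and $\frac12\le\|h\|\le2$ on $\mathcal B$. Define

$$b(u)=h'^Th=\varphi^{-2}Pg(x),$$

$$N(u)=h'^Th'+\|h\|\,\mu\varphi\hat A^{-1}=\varphi^{-2}P\big(J(x)^TJ(x)+\mu\|f(x)\|I\big)P .$$

Then $N(0)=I$. The derivative $Db=h'^Th'+\sum h_i\nabla^2h_i$ equals $H$ at $u=0$. Since $\|\mu\varphi\hat A^{-1}\|\le1$, we have on $\mathcal B$

$$\|N(u)-N(\tilde u)\|\le Ca\|u-\tilde u\|,\qquad\|Db(u)\|\le Ca,\qquad\|Db(u)-H\|\le CaR+\hat\omega.\tag{3.5}$$

In particular $\frac12I\preceq N\preceq2I$ on $\mathcal B$.

*One run.* Suppose that $E$ occurs, and let $u_j$ be the coordinates of $x_j$. By (3.2), $u_{k+1}=\sigma_kP^{-1}\xi_k$ has norm at most $R$.

If $k<j\le k+T$ and $u_j\in\mathcal B$, then $N(u_j)\succeq\frac12I$ gives $\|P^{-1}y\|\le\sqrt2\,\|y\|_{A_j}/\varphi$ for every $y$. Hence $\|u_{j+1}-u_j\|\le3s_j/\varphi$. By induction, $u_{k+1},\dots,u_{k+T+1}$ all lie in $\mathcal B$.

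For $k<j\le k+T$ we also have $s_j^2=\varphi^2b^TN^{-1}b$ at $u_j$, $\ \hat A\preceq2A_j$ and $\|g_j\|\le K^{1/2}r$. Therefore

$$\|b(u_j)\|\le2R,\qquad\|\hat A\|\le2K,\qquad\eta_j\le\zeta .$$

By Lemma 1(b),

$$u_{j+1}=u_j-N(u_j)^{-1}b(u_j)+\sigma_jP^{-1}\xi_j+t_j,\qquad\|t_j\|\le2\zeta^2s_j/\varphi.\tag{3.6}$$

*Two runs.* Fix $\xi_{k+1},\dots,\xi_{k+T}$. Let $\xi_k$ and $\tilde\xi_k$ both produce $E$, with $\xi_k-\tilde\xi_k$ parallel to $Pq$. A tilde marks quantities from the second run. Put $d_i=u_{k+1+i}-\tilde u_{k+1+i}$, so that $d_0$ is parallel to $q$.

At iteration $j=k+1+i$,

$$N^{-1}b-\tilde N^{-1}\tilde b-Hd_i=(N^{-1}-I)(b-\tilde b)+(b-\tilde b-Hd_i)+(N^{-1}-\tilde N^{-1})\tilde b .$$

By (3.5), this vector has norm at most $(Ca^2R+\hat\omega)\|d_i\|$.

The function $t\mapsto t\min\{\bar\eta,t\}$ has slope at most $2\zeta$ between $\|g_j\|$ and $\|\tilde g_j\|$. Moreover $\|g_j-\tilde g_j\|\le Ca\varphi\|\hat A\|^{1/2}\|d_i\|$ and $\|P^{-1}\|=\|\hat A\|^{1/2}/\varphi$. Hence

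$$|\sigma_j-\tilde\sigma_j|\,\|P^{-1}\xi_j\|\le Ca\zeta\,\frac{\|\hat A\|}K\,\|d_i\|\le2Ca\zeta\|d_i\|.$$

Subtracting the two copies of (3.6) and using (3.2), we find that Lemma 3 applies with $e\le4\zeta^2R$. Since $\|d_T\|\le8R$,

$$\|\xi_k-\tilde\xi_k\|\le\frac{\|P\|\,\|d_0\|}{\sigma_k}\le\frac{16\,r}{\sigma_k(\mu\varphi)^{1/2}}\big[(1+\gamma/2)^{-T}+\zeta^2\big].$$

The values of $\xi_k$ which produce $E$ therefore meet every line parallel to $Pq$ in a set of at most this diameter. The ratio of the volumes of the unit balls in $\mathbb R^{n-1}$ and $\mathbb R^n$ is at most $n^{1/2}$. Fubini's theorem now gives (3.3). □

### 3.3 Second-order limit points

**THEOREM 5.** *Assume* (3.1). *For any parameters and starting point allowed in step 0, $g_k\to0$. With probability one, for every $\varepsilon>0$,*

$$G(x_k)\succeq-\varepsilon I\quad\text{for all sufficiently large }k .$$

*In particular, almost surely every limit point of $\{x_k\}$ is second-order stationary.*

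PROOF. Lemma 1 gives $s_k\to0$ and $g_k\to0$ on every run.

Near a strict saddle, the stationary points lie in a $C^1$ hypersurface $\{v^Tg=0\}$, where $Gv\ne0$. The strict saddles therefore form a null set. Each trial point has a density conditional on the past, so almost surely no iterate is a strict saddle.

Fix $\varepsilon>0$. The constants $c,C$ may now depend on $\varepsilon$, the problem and the parameters, but not on the iteration or the run. By (3.1) there is $r_0>0$ with the following property. If $x\in S$ and $G(x)$ has an eigenvalue at most $-2\varepsilon$, then the ball of radius $r_0$ about $x$ lies in $\Omega$, and throughout it $\|f\|\le2\varphi_0$ and $G$ has an eigenvalue at most $-\varepsilon$.

By (3.4), $\|f\|\ge\varepsilon/L$ in this ball. Iterates in the ball therefore satisfy

$$cs_j\le\|g_j\|\le Cs_j,\qquad\|y_j\|+\|\hat y_j\|\le Cs_j .$$

Let $s_*>0$ be a small constant. Suppose that $\|x_j-x\|\le r_0/2$ and that $s=s_j$ lies in $(0,s_*)$. Then $x_j+\hat y_j$ is in the ball, $cs^2\le\sigma_j\le Cs^2$, and the number $\gamma$ of Lemma 4 is at least $c$. Choose

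$$T=\lceil C\log(1/s)\rceil\ \text{ so that }\ (1+\gamma/2)^{-T}\le s^2,\qquad r=2sT .$$

As $s\to0$, the left side of the first inequality in (3.2) tends to zero uniformly, while $\gamma/n\ge c$. Also $\sigma_j/r\to0$. Thus (3.2) holds if $s_*$ is small, and (3.3) is at most $CsT^3\le s^{1/2}$.

So, except with conditional probability $s^{1/2}$, one of the following happens:

(i) one of the iterations $j,\dots,j+T$ is irregular;

(ii) $s_l>2s$ for some $l$ with $j<l\le j+T$.

If $l$ is the first index as in (ii), the preceding steps stay in the ball, and $\|x_l-x_j\|\le CsT\le s^{1/2}$.

Now let $g_k\ne0$, and let $G(x_k)$ have an eigenvalue at most $-2\varepsilon$. Take $x=x_k$ and apply the preceding argument in stages. The first stage begins at $j_0=k$, and each later stage begins at the index $l$ found in the one before. We stop when an irregular iteration occurs, when some $s_l\ge s_*$, or when a stage fails because neither (i) nor (ii) happens.

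The $j_i$ are stopping times. The numbers $s_{j_i}$ at least double from stage to stage and remain below $s_*$. There are therefore finitely many stages, and

$$\sum_is_{j_i}^{1/2}\le4s_*^{1/2}\le\min\{\tfrac12,r_0/2\}$$

if $s_*$ is small. This shows that every stage begins within $r_0/2$ of $x_k$. On taking expectations, it also shows that some stage fails with conditional probability at most $\frac12$.

Let $B_k$ be the event that, for some $j\ge k$, iteration $j$ is irregular or $s_j\ge s_*$. We have proved that

$$\mathbb P(B_k\mid\mathcal F_k)\ge\tfrac12\quad\text{whenever }g_k\ne0\text{ and }G(x_k)\text{ has an eigenvalue at most }-2\varepsilon.\tag{3.7}$$

The events $B_k$ decrease, and their intersection is empty by Lemma 1. For fixed $i$ and $k\ge i$ we have $\mathbb P(B_k\mid\mathcal F_k)\le\mathbb P(B_i\mid\mathcal F_k)$. By Lévy's zero-one law, the right side tends almost surely to the indicator of $B_i$. Hence $\mathbb P(B_k\mid\mathcal F_k)\to0$ almost surely, and the situation in (3.7) arises only finitely often. Letting $\varepsilon$ run through the positive rationals completes the proof. □

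For generic data the conclusion can be sharpened.

**COROLLARY 6.** *Let $f(x)=\Phi(x)-z$, where $\Phi$ is $C^2$, $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$, and $J$ has full column rank everywhere. For almost every data vector $z$ and every nonstationary $x_0$, the iterates almost surely converge, at least R-linearly, to a local minimizer with positive definite Hessian.*

PROOF. We use the classical argument for distance functions [12, §6]. The set $\{(x,z):J^T(\Phi(x)-z)=0\}$ is a $C^1$ manifold of dimension $m$. Its projection onto $z$ is singular exactly where $G$ is singular. By Sard's theorem, for almost every $z$ all stationary points are nondegenerate, and hence isolated.

By Theorem 5, almost surely $G$ is positive definite at every limit point. The two bounds in Lemma 1(c) give $\|y_k\|^2\le3s_k/(2\mu_0)\to0$. The limit set of the bounded sequence $\{x_k\}$ is thus connected, and so is a single point $x^*$.

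Near $x^*$ we have $\|g\|^2\ge c(F-F(x^*))$ and $F-F(x^*)\ge c\|x-x^*\|^2$ for some $c>0$. The rate follows from Lemma 1(a) and (d). □

### 3.4 The number of iterations

**THEOREM 7.** *There are absolute constants $C$ and $p$ for which the following holds. Assume* (3.1) *with $\omega(t)=L_2t$, and take $\mu_0=L$ and $K_0\ge nM^2+L\varphi_0$. Given $\varepsilon_1,\varepsilon_2>0$ and $0<\delta<1$, let*

$$\Gamma=2+n+M+L+L_2+\varphi_0+K_0+L^{-1}+\|g_0\|^{-1}+\varepsilon_1^{-1}+\varepsilon_2^{-1}+\delta^{-1}.$$

*Choose $\bar\eta\le\Gamma^{-p}$, and put $\Lambda=\log(1/\bar\eta)$ and $\kappa=L^{3/2}\varphi_0^{1/2}+L_2\varphi_0$. With probability at least $1-\delta$, there is an index*

$$k\le k_{\max}=\left\lceil C\left(1+\frac{L\varphi_0^3}{\varepsilon_1^2}+\frac{M\varphi_0}{\varepsilon_1}+\Lambda^4\frac{L\varphi_0^3\kappa^2}{\varepsilon_2^4}\right)\right\rceil$$

*such that $\|g_k\|\le\varepsilon_1$ and $G(x_k)\succeq-\varepsilon_2I$.*

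PROOF. Every iteration is regular, by Lemma 1. Call a quantity *moderate* if it is at most a fixed absolute power of $\Gamma\Lambda$. By taking $p$ large, we can make the product of $\bar\eta$ with any of the finitely many moderate quantities below at most one.

Call an index $k\ge1$ *steep* if $\|g_k\|>\varepsilon_1$. Call it *curved* if $G(x_k)$ has an eigenvalue below $-\varepsilon_2$.

*Steep indices.* By Lemmas 1(c) and 2,

$$\|g_{k+1}\|\le3(L\varphi_0)^{1/2}s_k+\tfrac98Ms_k^2/\varphi_k+2\bar\eta M\varphi_0,$$

and the last term is at most $\varepsilon_1/3$. If $k+1$ is steep, then

$$s_k^2\ge\frac{\varepsilon_1^2}{81L\varphi_0}\qquad\text{or}\qquad\frac{s_k^2}{\varphi_k}\ge\frac{\varepsilon_1}{4M}.$$

Now $\sum s_k^2\le3\varphi_0^2$, and $s_k^2/\varphi_k\le6(\varphi_k-\varphi_{k+1})$ by Lemma 1(d). The number of steep indices is therefore at most

$$243L\varphi_0^3/\varepsilon_1^2+24M\varphi_0/\varepsilon_1.\tag{3.8}$$

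*Progress after a curved index.* We may assume that $\varepsilon_2\le L\varphi_0$, since otherwise no index is curved. With a small absolute constant $c$, put

$$\beta=1+L_2\varphi_0^{1/2}L^{-3/2},\qquad r=\frac{c\,\varepsilon_2}{L\beta\Lambda},\qquad\bar T=\Big\lceil\frac{56\Lambda L\varphi_0}{\varepsilon_2}\Big\rceil,$$

$$\varepsilon'=\min\{\|g_0\|,\ \varepsilon_1,\ L^{1/2}(r/\bar T)^{3/2}\}.$$

The numbers $r$, $1/r$, $\bar T$, $1/\varepsilon'$, $1/\varphi_0$ and $k_{\max}$ are moderate. In particular $\bar\eta\le\varepsilon'$.

Call $k$ *active* if $\|g_k\|\ge\varepsilon'$. The index $0$ and all steep indices are active. So is every $j$ with $s_j\ge r/\bar T$, because $\|g_j\|^2\ge L\varphi_js_j^2\ge Ls_j^3$.

Let $k$ be active, so that $\bar\eta\varepsilon'/K_0\le\sigma_k\le\bar\eta M/L$. Consider the $\mathcal F_k$-measurable condition

$$\varphi=\|f(\hat x)\|\le2\varphi_0,\qquad G(\hat x)\text{ has an eigenvalue at most }-\varepsilon_2/2,\tag{3.9}$$

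where $\hat x=x_k+\hat y_k$. This condition holds whenever $k+1$ is curved. Indeed $\|x_{k+1}-\hat x\|\le\sigma_k$, and $f$ and $G$ have moderate Lipschitz constants on the segment between these points.

Under (3.9) we apply Lemma 4, with $a=2$, $\gamma=\varepsilon_2/(4L\varphi)$ and $T=\lceil6\Lambda/\gamma\rceil$. Then

$$T\le28\Lambda L\varphi/\varepsilon_2\le\bar T,\qquad(1+\gamma/2)^{-T}\le\bar\eta^2 .$$

The left side of the first inequality in (3.2) is at most $6\beta R+2\bar\eta$, and $T\beta R\le28c$. That inequality therefore holds for small $c$ and large $p$. The second holds because $\sigma_k\le\bar\eta M/L$ and $\|\hat A\|$ is moderate.

Since $\zeta\le\bar\eta$, $\sigma_k\ge\bar\eta\varepsilon'/K_0$ and $L\varphi\ge\varepsilon_2/2$, the bound (3.3) is at most $\bar\eta$ times a moderate quantity. It is thus at most $\delta/k_{\max}$. So, with probability at least $1-\delta$,

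$$\sum_{j=k+1}^{k+\bar T}s_j>r\quad\text{for every active }k<k_{\max}\text{ such that }k+1\text{ is curved}.\tag{3.10}$$

*Counting.* Suppose that (3.10) holds and that each of the indices $1,\dots,k_{\max}$ is steep or curved. Let $j$ be one which is not steep, and let $k$ be the last active index before $j$.

The index $k+1$ is not steep, since it is either equal to $j$ or inactive. Hence it is curved. By (3.10), the window $\{k+1,\dots,k+\bar T\}$ contains an active index. That index is at least $j$, so $j$ lies in the window.

The indices which are not steep are therefore covered by windows of length $\bar T$, on each of which $\sum s_l^2\ge r^2/\bar T$. In a minimal subcover, no index belongs to more than two windows. The subcover has at most $6\varphi_0^2\bar T/r^2$ members, and so covers at most

$$6\varphi_0^2\bar T^2/r^2=O(\Lambda^4L\varphi_0^3\kappa^2/\varepsilon_2^4)$$

indices. Together with (3.8), this contradicts the definition of $k_{\max}$ when $C$ is large. □

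Take $\varepsilon_1=\varepsilon$, $\varepsilon_2=(\kappa\varepsilon)^{1/2}$ and $\bar\eta=\Gamma^{-p}$. The bound becomes

$$O\big(1+L\varphi_0^3\,\varepsilon^{-2}\log^4\Gamma+M\varphi_0\,\varepsilon^{-1}\big).$$

For comparison, the bound of [8] for perturbed gradient descent on $F$ has $(M^2+L\varphi_0)\varphi_0^2$ in place of $L\varphi_0^3$. Its curvature tolerance has $ML+L_2\varphi_0$ in place of $\kappa$. Both are improved here when $M^2$ is large relative to $L\varphi_0$, as in stiff or nearly linear problems.

## 4. The zero-residual problem

Quadratic convergence under an error bound is known for deterministic steps [17, 6, 2, 7]. We show that the random vector does not disturb it. The bound on the exact step below is that of [17].

**THEOREM 8.** *Assume* (3.1), *and consider any run of the algorithm. Let $x^*$ be a limit point with $f(x^*)=0$, near which*

$$\operatorname{dist}(x,f^{-1}(0))\le C_e\|f(x)\|$$

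*for some constant $C_e$. Then $x_k\to x^*$, and there is a constant $C$ such that $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$ for all large $k$.*

PROOF. For $x$ near $x^*$, let $\bar x$ be a nearest zero of $f$ and put $d=\|x-\bar x\|\le C_e\|f\|$. Then $\|f+J(\bar x-x)\|\le\frac12Ld^2$. In a small enough neighbourhood,

$$d\,\|g\|\ge f^TJ(x-\bar x)\ge\|f\|^2-\tfrac12Ld^2\|f\|\ge\tfrac12\|f\|^2 ,$$

and hence $\|f\|\le2C_e\|g\|$.

Let $x=x_k$ lie in this neighbourhood, with $\varphi_k>0$. Comparing the values of $m_k$ at $y_k^*$ and at $\bar x-x_k$ gives

$$\|y_k^*\|^2\le d^2+\frac{L^2d^4}{4\nu_k}=O(\varphi_k^2).$$

By Lemma 1, $\|y_k-y_k^*\|\le2\eta_ks_k\nu_k^{-1/2}=O(\varphi_k^{3/2})$. Thus $\|y_k\|=O(\varphi_k)$. Since $\eta_k\|g_k\|\le M^2\varphi_k^2$, Lemma 2 gives $\|g_{k+1}\|=O(\varphi_k^2)$ for an accepted step.

There is therefore a constant $C_1$ such that accepted steps from points close to $x^*$ satisfy

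$$\|y_k\|\le C_1\varphi_k,\qquad\varphi_{k+1}\le C_1\varphi_k^2 .$$

Choose $k$ beyond the last rejection, with $x_k$ sufficiently close to $x^*$. By induction, the later residual norms at least halve at each step, and the iterates stay in the neighbourhood. The sequence converges, necessarily to $x^*$, and $\|x_j-x^*\|\le2C_1\varphi_j$ for $j\ge k$. Combining this with $\varphi_{j+1}\le C_1\varphi_j^2$ and $\varphi_j\le M\|x_j-x^*\|$ gives the result. □

## 5. Discussion and an example

### 5.1 A saddle point which attracts truncated LSQR steps

For gradient descent with a small fixed step, a random starting point suffices to avoid strict saddles [10]. We show that this is not so with truncated LSQR steps.

Let $\nu_*\in\{0,\frac12\}$, $(a_1,a_2,a_3)=(1,4,9)$ and $(h_1,h_2,h_3)=(\frac12,2,-1)$. Put $c_i=h_i-a_i+\nu_*$. For $z\in\mathbb R^3$, define six residuals by

$$f_i(z)=(a_i-\nu_*)^{1/2}z_i,\qquad f_{3+i}(z)=1+\tfrac12c_iz_i^2,\qquad i=1,2,3 .$$

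The level sets are bounded and $J$ has full rank everywhere. The gradient has components $h_iz_i+\frac12c_i^2z_i^3$. The origin is thus a strict saddle, with Hessian $\operatorname{diag}(\frac12,2,-1)$.

We use the damping $\nu=\nu_*\|f\|/\sqrt3$. The matrix $A=J^TJ+\nu I$ is then diagonal, with entries $a_i+O(\|z\|^2)$.

**PROPOSITION 9.** *Fix $0<c<1$ and $p\ge0$. Let $x_{k+1}=x_k+y_k$, where $y_k$ is the first LSQR iterate with $\|A_ky_k+g_k\|\le\tau_k\|g_k\|$. There is a nonempty open set of starting points such that, for any tolerances with*

$$c^{k+1}\|g_k\|^p\le\tau_k\le\tfrac12,$$

*we have $\rho_k>1$ for every $k$, and $x_k\to0$.*

PROOF. For $z_1>0$ put $v=z_2/z_1$, $w=z_3/z_1$ and $\vartheta=z_1^2+w^2$. The components of $g/z_1$ are those of $(\frac12,2v,-w)$, each multiplied by $1+O(z_1^2)$. Both $A$ and $g/z_1$ extend smoothly to $z_1=0$ as functions of $(z_1,v,w)$.

At $v=\frac14$ and $\vartheta=0$, the first LSQR iterate has relative residual $\frac35$. It therefore fails the test when $\vartheta$ is small and $v$ lies in a small compact interval $I$ centred at $\frac14$.

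The second iterate is $-q(A)g$, where $q$ is a linear polynomial. Its coefficients solve a $2\times2$ system formed from the moments $g^TA^jg/g^Tg$, $0\le j\le3$. At $\vartheta=0$ this system is nonsingular, and $q(t)=(5-t)/4$ for every $v\in I$. The moments change by $O(\vartheta)$, so

$$q(A)=\operatorname{diag}(1,\tfrac14,-1)+O(\vartheta).$$

The residual of this iterate vanishes when $w=0$, because $g$ then lies in a two-dimensional invariant subspace of $A$. By smoothness, the relative residual is at most $C_2|w|$ for some constant $C_2$.

If the second iterate is taken, then, since $q(A)$ is diagonal,

$$z_1^+=\big(\tfrac12+O(\vartheta)\big)z_1,\qquad z_2^+=\big(\tfrac12+O(\vartheta)\big)z_2,\qquad z_3^+=O(\vartheta)\,z_3 .$$

The actual and predicted reductions are $\frac3{16}z_1^2(1+4v^2)$ and $\frac18z_1^2(1+4v^2)$, each with error $O(\vartheta z_1^2)$. Hence $\rho=\frac32+O(\vartheta)$. For small $\vartheta$ we also have

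$$z_1^+\ge z_1/3,\qquad|w^+|\le c\,3^{-p}|w|,\qquad\vartheta^+\le\vartheta/3,\qquad v^+-v=O(\vartheta).$$

Start with $z_1>0$, with $\vartheta$ small, with $v$ in the open middle half of $I$, and with $C_2|w|<c(z_1/2)^p$. These conditions define a nonempty open set. By induction, $v$ stays in $I$ and

$$C_2|w|<c^{k+1}(z_1/2)^p\le c^{k+1}\|g_k\|^p$$

at iteration $k$. So LSQR always stops at its second iterate, and $\vartheta\to0$. □

With $\nu_*=0$ this is exactly the algorithm of [16], whose damping starts at zero and stays there while $\rho_k>1$. Both forcing sequences tested in that paper, $\frac12$ and $\min\{\frac12,k^{-1},\|g_k\|\}$, are covered.

With $\nu_*=\frac12$, the proposition covers the algorithm of Section 2 with $\mu_0=1/(2\sqrt3)$, $K_0=14$ and every $\xi_k$ replaced by zero. The random vector therefore cannot be omitted from Theorem 5.

The failure is caused by truncation. An exact step, with any damping, multiplies $z_3$ by a positive factor which exceeds one when $z_3$ is small. The LSQR polynomial, however, is negative at the eigenvalue $9$, and so reverses the one component of the step which would lead away from the saddle.

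### 5.2 Scope of the results

Theorems 5 and 8 need no knowledge of the problem constants. Theorem 7 does need such bounds, and it counts outer iterations; the inner work still depends on the conditioning of $A_k$.

We do not claim that the exponent in Theorem 7 is optimal. Accelerated methods [9] attain $\varepsilon^{-7/4}$ up to logarithms, but their bounds depend polynomially on $M$ in the leading term.

Our proofs use the fact that $\mu_k$ never decreases, and they do not cover the original damping rule of [16]. Theorem 5 does not exclude degenerate saddles at which $G\succeq0$. No numerical tests are reported.
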